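# A Tight log n / log log n Gap in Parallel Learning of Languages

Claude

*Autonomous unpublished manuscript*

**Abstract**

An $(m,n)$-learner receives texts for $n$ different languages and must identify at least $m$ of them. Jain and Kinber showed that, for recursive learners of infinite automatic classes, only the number $n-m$ of errors matters. We study how far this extends when learners may conjecture arbitrary r.e. grammars. It remains true for finite learning of infinite indexed families and for learning r.e. classes in the limit. For arbitrary classes it fails whenever $0<m<n$. Our main result describes what survives: for every class, under either criterion, the least possible number of errors on $n$ texts is either bounded or exceeds $\log n/\log\log n-2$ for all $n\ge4$. One class of regular languages attains this bound, up to a factor $1+o(1)$, for both criteria. For finite learning, an r.e. class attains it.

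*Keywords:* Inductive Inference, Parallel Learning, Frequency Computation, Lower Bounds.

## 1. Introduction

This paper studies how many errors a learner must make when it learns several languages at once. In the model of Jain and Kinber [JK16], the learner reads texts for $n$ pairwise distinct languages from a known class and has to find grammars for at least $m$ of them. Following Gold [Gol67], it either answers once (*finite learning*, **TxtFin**) or converges to an answer (*learning in the limit*, **TxtEx**).

Jain and Kinber considered automatic classes, whose learnability was first studied in [JLS12]. For recursive learners of infinite automatic classes, they found that learnability depends only on $n-m$. Thus, if $d$ errors suffice for $d+1$ texts, they suffice for any number of texts. We call this the *difference law*, and ask three questions about it.

a) For which classes does the difference law remain true?

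b) For which $m$ and $n$ can it fail?

c) If no fixed number of errors suffices, how slowly can the number of errors grow with $n$?

Throughout, learners are recursive and may conjecture arbitrary r.e. grammars, as the general model of [JK16] permits. We do not consider learners that are finite automata.

For a), the law holds for finite learning of every infinite indexed family (Theorem 6) and for learning every r.e. class in the limit (Theorem 7). In both cases, $(m,n)$-learnability means that the class becomes learnable from one text after at most $n-m$ languages are deleted. Our examples show that "indexed" cannot be weakened to "r.e." in the first result, and that "r.e." cannot be dropped from the second.

For b), whenever $0<m<n$, some infinite class is $(m,n)$-**TxtFin**-learnable but not even $(m+1,n+1)$-**TxtEx**-learnable (Theorem 19).

The answer to c) is our main result. A weak form of the law holds for *every* class: if $d$ errors suffice for some $n\ge(d+1)^{d+2}$, then a bounded number of errors suffices for all $n$ (Theorem 13). Hence an unbounded number of errors must exceed $\log n/\log\log n-2$ for all $n\ge 4$. We construct a class for which the least number of errors is
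$$(1+o(1))\,\frac{\log n}{\log\log n}$$
under both criteria (Theorem 18). So the lower bound is optimal, including its leading constant. All our examples are subclasses of one fixed automatic family.

Parallel learning was introduced, for recursive functions, by Kinber, Smith, Velauthapillai and Wiehagen [KSVW95]. Apart from [JK16], the closest work is that of Kummer and Stephan [KS96], who reduced the inclusion problem for finite $(m,n)$-learning of functions to finite games. The traps of Section 6 can be read as strategies in games of that kind. To our knowledge, the slowest unbounded growth of the number of errors has not been determined before.

It is instructive to compare this with frequency computation. By Trakhtenbrot's theorem [Tra64], a function that can be computed with fewer than $n/2$ errors on every $n$ distinct inputs is recursive. No growth rate strictly between constant and linear is possible there. The new rate arises because a grammar can postpone a decision but cannot withdraw a word. For recent work on solving one of several distinct instances in complexity theory, see [CKMS26].

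Section 2 gives the definitions. Sections 3 and 4 extend the difference law, Section 5 proves the lower bound, and Section 6 constructs the examples. Sections 5 and 6 do not depend on Sections 3 and 4.

## 2. Preliminaries

Let $\Sigma$ be a finite alphabet, and let $W_0,W_1,\ldots$ be an acceptable numbering of the r.e. subsets of $\Sigma^*$. We call $e$ a *grammar* for $W_e$. The halting set is denoted by $K$, the cardinality of $X$ by $|X|$, and symmetric difference by $\triangle$. Logarithms have base 2 unless a base is shown.

A *class* is a set of r.e. languages. A class $\{L_e:e\in\mathbb N\}$ is an *r.e. class* if the relation $x\in L_e$ is r.e., and an *indexed family* if this relation is recursive. A family is *automatic* if its index set is regular and membership is decided by a finite automaton reading the index and the word synchronously. Automatic families are indexed families.

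A *text* for $L$ is an infinite sequence over $L\cup\{\#\}$ in which every member of $L$ occurs. The set of words in a sequence $\sigma$ is $\mathrm{content}(\sigma)$. We write $\bar\sigma=(\sigma_1,\ldots,\sigma_n)$ for a tuple of finite sequences of equal length. A *learner* $\mathbf M$ for $n$ texts is a total recursive map from such tuples to $(\mathbb N\cup\{?\})^n$. Conjectures are interpreted in $W$. This loses no generality, since every uniformly r.e. hypothesis space can be translated into $W$.

**Definition 1.** ([JK16], based on [Gol67, KSVW95]) Suppose $0<m\le n$. Each requirement below applies to all $n$-tuples of texts for pairwise distinct members of $\mathcal L$.

(a) $\mathbf M$ $(m,n)$-**TxtEx**-learns $\mathcal L$ if its output converges to a tuple in which at least $m$ entries are grammars for the corresponding languages.

(b) $\mathbf M$ $(m,n)$-**TxtFin**-learns $\mathcal L$ if, in addition, its first output other than $(?,\ldots,?)$ lies in $\mathbb N^n$ and is never changed.

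(c) $\mathbf M$ $(m,n)$-**superTxtEx**-learns $\mathcal L$ if it satisfies (a) and also converges to a set of at least $m$ positions at which its final conjectures are correct.

We omit the prefix $(1,1)$.

**Definition 2.** For $\mathbf I\in\{\mathbf{TxtFin},\mathbf{TxtEx}\}$, let $\mathrm{err}^{\mathbf I}_{\mathcal L}(n)$ be the least $d<n$ such that $\mathcal L$ is $(n-d,n)$-$\mathbf I$-learnable. If there is no such $d$, its value is $n$.

Clearly $\mathrm{err}^{\mathbf{TxtEx}}_{\mathcal L}\le \mathrm{err}^{\mathbf{TxtFin}}_{\mathcal L}$.

A *characteristic sample* for $L$ with respect to $\mathcal L$ is a finite subset of $L$ contained in no other member of $\mathcal L$. A tuple $\bar\sigma$ is *stabilizing* for $\mathbf M$ on $(X_1,\ldots,X_n)$ if $\mathrm{content}(\sigma_i)\subseteq X_i$ for all $i$, and $\mathbf M(\bar\tau)=\mathbf M(\bar\sigma)$ for every extension $\bar\tau$ with $\mathrm{content}(\tau_i)\subseteq X_i$ for all $i$. We use two known results, neither of which requires automaticity.

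**Theorem 3.** [JK16, Theorem 28] *Suppose $\mathcal L$ is $(m,n)$-**TxtFin**-learnable and has at least $2n-m+1$ members. Then there is $\mathcal S\subseteq\mathcal L$ with $|\mathcal S|\le n-m$ such that each member of $\mathcal L-\mathcal S$ has a characteristic sample with respect to $\mathcal L-\mathcal S$.*

**Lemma 4.** ([BB75]; [JK16, Lemma 38]) *An $(m,n)$-**TxtEx**-learner for $\mathcal L$ has a stabilizing tuple on every $n$-tuple of pairwise distinct members of $\mathcal L$.*

The next lemma supplies the finite advice needed in Sections 3 and 4. Nonuniform choices of this kind are familiar from the Nonspeedup Theorem [BGGO93].

Consider tuples $(\mathcal B_1,\ldots,\mathcal B_n)$ of pairwise disjoint subclasses of $\mathcal L$, each with one or two members. Suppose some of these tuples are designated as *boxes*. An *$r$-box over* $(X_{r+1},\ldots,X_n)$ is a box whose first $r$ components have two members each and whose remaining components are $\{X_{r+1}\},\ldots,\{X_n\}$.

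**Lemma 5.** *Suppose $\mathcal L$ is infinite and $d<n$. Suppose every $n$-tuple of distinct singletons is a box, and no box has more than $d$ components with two members. Then there are $r\le d$ and $X_{r+2},\ldots,X_n\in\mathcal L$ such that*

*(a) for all but finitely many $L\in\mathcal L$, there is an $r$-box over $(L,X_{r+2},\ldots,X_n)$;*

*(b) there is no $(r+1)$-box over $(X_{r+2},\ldots,X_n)$.*

**Proof.** Call $r$ *good* if there is a finite $\mathcal E\subseteq\mathcal L$ such that an $r$-box exists over every $(n-r)$-tuple of distinct members of $\mathcal L-\mathcal E$. Then $0$ is good and $d+1$ is not. Choose a good $r\le d$, with witness $\mathcal E$, such that $r+1$ is not good. There are then distinct $X_{r+2},\ldots,X_n$ outside $\mathcal E$ satisfying (b). Part (a) holds for all $L$ outside $\mathcal E\cup\{X_{r+2},\ldots,X_n\}$. ∎

## 3. $(m,n)$-TxtFin-learning of Indexed Families

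In an automatic family, characteristic samples can be computed whenever they exist. This is false for indexed families, but a parallel learner provides enough information to compute them.

**Theorem 6.** *Suppose $0<m\le n$ and $\mathcal L$ is an infinite indexed family. Then $\mathcal L$ is $(m,n)$-**TxtFin**-learnable iff $\mathcal L-\mathcal S$ is **TxtFin**-learnable for some $\mathcal S\subseteq\mathcal L$ with $|\mathcal S|\le n-m$.*

**Proof.** Suppose $\mathbf M$ $(m,n)$-**TxtFin**-learns $\mathcal L$. Take $\mathcal S$ from Theorem 3 and let $\mathcal L'=\mathcal L-\mathcal S$. No member of $\mathcal L'$ contains another. Since inequality in an indexed family is r.e., the indices of members of $\mathcal L'$ form an r.e. set.

Call a tuple $(\mathcal B_1,\ldots,\mathcal B_n)$ of disjoint one- or two-element subclasses of $\mathcal L'$ a box if there is $\bar\sigma$ such that $\mathbf M(\bar\sigma)\ne(?,\ldots,?)$ and, for each $i$, every member of $\mathcal B_i$ contains $\mathrm{content}(\sigma_i)$. Boxes, given by indices, can be enumerated together with their witnesses $\bar\sigma$.

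Every tuple of distinct singletons is a box. From each two-element component of a box one can choose a language for which the corresponding entry of $\mathbf M(\bar\sigma)$ is wrong. Hence there are at most $n-m$ such components, and Lemma 5 applies to $\mathcal L'$.

For each $r$-box over $(L,X_{r+2},\ldots,X_n)$, compute a set $D$ consisting of $\mathrm{content}(\sigma_{r+1})$ and one word of $L-X$ for each other language $X$ in the box. If some $L'\ne L$ in $\mathcal L'$ contained $D$, then replacing $\{L\}$ by $\{L,L'\}$ would give a box contradicting Lemma 5(b). Thus $D$ is a characteristic sample for $L$ with respect to $\mathcal L'$.

By Lemma 5(a), this enumerates characteristic samples, with grammars, for all but finitely many members of $\mathcal L'$. Add samples and grammars for the remaining members. A finite learner for $\mathcal L'$ waits until the text contains an enumerated sample and outputs its grammar.

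Conversely, suppose $\mathbf M_0$ **TxtFin**-learns $\mathcal L-\mathcal S$. On each text, search for a sequence $\sigma$ of pauses and words already seen such that $\mathbf M_0(\sigma)\ne{?}$. When one is found, call the text *answered*, with answer $\mathbf M_0(\sigma)$. Whether a text is eventually answered depends only on its language. Texts for members of $\mathcal L-\mathcal S$ are always answered, and correctly.

Let $k$ be the number of members of $\mathcal S$ whose texts are never answered. The parallel learner waits until at least $n-k$ texts are answered. It outputs these answers, and arbitrary grammars elsewhere. At most $k$ texts are unanswered and at most $|\mathcal S|-k$ answers are wrong. ∎

## 4. $(m,n)$-TxtEx-learning of R.E. Classes

For learning in the limit, decidable membership is not needed. We replace Angluin's tell-tale sets [Ang80] by tests that also use negative evidence, in the spirit of de Jongh and Kanazawa [dJK96].

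A *test* consists of a finite set $D$ and an index for an r.e. collection of finite sets, called *warnings*. A language $X$ *passes* the test if it contains $D$ and contains no warning. A test *isolates* $L$ in $\mathcal L$ if $L$ is the only member of $\mathcal L$ that passes it.

Tests are effectively closed under conjunction, and $K$ decides whether $W_e$ passes a given test. Both "$x\in X$" and "$x\notin X$" are tests. Hence, whenever $W_e\ne W_{e'}$, a search with oracle $K$ finds a test that $W_e$ passes and $W_{e'}$ fails.

**Theorem 7.** *Suppose $0<m\le n$ and $\mathcal L=\{L_e:e\in\mathbb N\}$ is an r.e. class. The following are equivalent.*

*(a) $\mathcal L$ is $(m,n)$-**TxtEx**-learnable.*

*(b) $\mathcal L-\mathcal S$ is **TxtEx**-learnable for some $\mathcal S\subseteq\mathcal L$ with $|\mathcal S|\le n-m$.*

*(c) $\mathcal L$ is $(m,n)$-**superTxtEx**-learnable.*

**Proof.** Clearly (c) implies (a). We show that each of (a) and (b) implies the following condition, and that it implies (b) and (c).

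$(*)$ There is a $K$-r.e. set $\Gamma$ of pairs $(t,e)$, with $t$ isolating $L_e$ in $\mathcal L$, in which all but at most $n-m$ members of $\mathcal L$ are represented.

*$(*)$ implies (b) and (c).* The statement "$(t,e)\in\Gamma$ and the language of the text passes $t$" has the form $\exists u\,\forall v\,P$, with $P$ recursive in the text. A learner searches for $m$ positions and a triple $(t,e,u)$ for each of them. At each step it uses the least choice not yet refuted by any $v$. It marks those positions, outputs grammars for the corresponding $L_e$, and outputs a fixed grammar elsewhere. An irrefutable choice exists, so this learner converges and witnesses (c). The same search on one text gives (b).

*(b) implies $(*)$.* Let $\mathbf M_0$ learn $\mathcal L-\mathcal S$. The set of $e$ with $L_e\notin\mathcal S$ is $K$-r.e. For each such $e$, use $K$ to find a stabilizing sequence $\sigma$ for $\mathbf M_0$ on $L_e$.

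The condition "$\sigma$ is stabilizing on $X$" is a test: take $D=\mathrm{content}(\sigma)$, and take as warnings the contents of the extensions that change the conjecture. Any member of $\mathcal L-\mathcal S$ passing this test equals $W_{\mathbf M_0(\sigma)}=L_e$. Conjoin tests that $L_e$ passes and the members of $\mathcal S$ fail. The result isolates $L_e$ in $\mathcal L$.

*(a) implies $(*)$.* Finite classes satisfy $(*)$, so assume $\mathcal L$ is infinite. Let $\mathbf M$ witness (a), and put $d=n-m$. Call a tuple of $n$ disjoint one- or two-element subclasses a box if a single $\bar\sigma$ is stabilizing on every member of their product. Boxes and their witnesses are $K$-r.e. By Lemma 4, tuples of distinct singletons are boxes. As in Theorem 6, a box has at most $d$ two-element components.

Given a box with witness $\bar\sigma$ and a component $\mathcal B_i=\{L\}$, form the following test. Its set $D$ is $\mathrm{content}(\sigma_i)$. Its warnings are the sets $\mathrm{content}(\tau_i)$ for those extensions $\bar\tau$ of $\bar\sigma$ such that $\mathbf M(\bar\tau)\ne\mathbf M(\bar\sigma)$ and, for each $j\ne i$, some member of $\mathcal B_j$ contains $\mathrm{content}(\tau_j)$. Using $K$, conjoin tests that $L$ passes and the other languages of the box fail. The resulting test has this property:

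$(\dagger)$ $L$ passes it, and if another $L'\in\mathcal L$ passes it, then replacing $\{L\}$ by $\{L,L'\}$ gives a box.

Suppose $d+1$ members of $\mathcal L$ are isolated by no test. Start with a box of singletons containing them, and apply $(\dagger)$ to each in turn. This produces a box with $d+1$ two-element components, which is impossible. So all but at most $d$ members are isolated by some test.

Now apply Lemma 5. By $(\dagger)$ and Lemma 5(b), the test for $L$ obtained from any $r$-box over $(L,X_{r+2},\ldots,X_n)$ isolates $L$. Enumerate these tests, with indices for $L$, into $\Gamma$. By Lemma 5(a), only finitely many languages are missed. Add a pair for each missed language that some test isolates. ∎

**Corollary 8.** *Suppose either that $\mathbf I=\mathbf{TxtFin}$ and $\mathcal L$ is an infinite indexed family, or that $\mathbf I=\mathbf{TxtEx}$ and $\mathcal L$ is an r.e. class. Let $\delta\le\infty$ be the least number of languages whose deletion makes $\mathcal L$ $\mathbf I$-learnable. Then $\mathrm{err}^{\mathbf I}_{\mathcal L}(n)=\min(n,\delta)$ for all $n$.*

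## 5. A Lower Bound for Arbitrary Classes

We now drop all assumptions on the class. Given $N$ texts, we run an $(n-d,n)$-learner on every choice of $n$ of them and combine the resulting grammars. Taking majorities, as in team learning [JS95], is not enough, since the majority can be wrong on a fixed fraction of the texts. We combine the grammars so that the number of errors is independent of $N$.

Fix $d\ge0$ and $N\ge n\ge(d+1)^{d+2}$. Let $V=\{1,\ldots,N\}$, and call each $n$-element subset of $V$ a *run*. For every run $R$ and every $i\in R$, we are given a grammar for a set $G_{R,i}$. There are also unknown languages $L_1,\ldots,L_N$. We say that $R$ is *right at* $i\in R$ if $G_{R,i}=L_i$, and *wrong at* $i$ otherwise. Through Theorem 12 we assume that
$$\text{every run is wrong at no more than } d \text{ positions.}\tag{1}$$
Put
$$t_k=(d+1)^{d+2-k}\quad(0\le k\le d+1),\qquad \kappa=(d+1)^{2d+2}-1.$$

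**Definition 9.** Let $H=(H_1,\ldots,H_N)$ be a tuple of finite sets. A run $R$ *supports $H$ on* $X\subseteq R$ if $H_i\subseteq G_{R,i}$ for all $i\in X$. The tuple $H$ is *safe* if, whenever
$$X\subseteq Z\subseteq V,\qquad |X|\le d+1,\qquad |Z|\le t_{|X|},$$
some run containing $Z$ supports $H$ on $X$.

Intuitively, $H_i$ is what our grammar for position $i$ has enumerated so far. Safety does not refer to the unknown languages, and it is an r.e. property, uniformly in the given grammars. The tuple of empty sets is safe, since $t_0\le n\le N$.

**Lemma 10.** *If $H$ is safe, then $H_i\not\subseteq L_i$ for at most $d$ positions $i$.*

**Proof.** Otherwise, let $X=Z$ consist of $d+1=t_{d+1}$ such positions. A run supporting $H$ on $X$ is wrong at all of them, contrary to (1). ∎

The next lemma is the main step. Outside a bounded set of positions, a safe tuple can absorb any finite amount of correct data and remain safe with the same parameters.

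**Lemma 11.** *Suppose $H$ is safe. There is $E\subseteq V$ with $|E|\le\kappa$ such that, for all finite sets $F_i\subseteq L_i$, the tuple $H'$ is safe, where $H'_i=H_i$ for $i\in E$ and $H'_i=H_i\cup F_i$ for $i\notin E$.*

**Proof.** Let $E_0=\{i:H_i\not\subseteq L_i\}$. By Lemma 10, $|E_0|\le d$.

Suppose $S\subseteq V$ and $|S|\le d$. Call a nonempty $Y\subseteq V-S$ with $|S\cup Y|\le d+1$ *$S$-blocked* if there is a set $Z$, with $S\cup Y\subseteq Z\subseteq V$ and $|Z|\le t_{|S\cup Y|}$, such that every run that contains $Z$ and supports $H$ on $S$ is wrong at some member of $Y$.

There cannot be $d+1$ pairwise disjoint $S$-blocked sets. Indeed, the union of their witnesses would contain $S$ and have size at most $(d+1)t_{|S|+1}=t_{|S|}$. By safety, some run would contain this union and support $H$ on $S$. That run would be wrong at a member of each of the $d+1$ sets, contrary to (1).

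Choose a maximal family of pairwise disjoint $S$-blocked sets. Let $Q(S)$ consist of the elements of these sets together with $E_0-S$. Then $Q(S)$ meets every $S$-blocked set, and
$$|Q(S)|\le d(d+1)+d=(d+1)^2-1=:q.$$

Build a tree of subsets of $V$. Its root is $\emptyset$, and a node $S$ with $|S|\le d$ has the children $S\cup\{i\}$ for $i\in Q(S)$. Let $E$ be the union of all nodes. Each node other than the root adds one element to its parent, so
$$|E|\le q+q^2+\cdots+q^{d+1}\le(q+1)^{d+1}-1=\kappa.$$

To see that $H'$ is safe, take $X\subseteq Z$ as in Definition 9. Let $S$ be maximal among the nodes contained in $X$, and put $Y=X-S$. Since $S\subseteq E$, the tuples $H$ and $H'$ agree on $S$. If $Y=\emptyset$, the safety of $H$ therefore provides the required run.

Otherwise $|S|\le d$, and the maximality of $S$ gives $Y\cap Q(S)=\emptyset$. Hence $Y$ avoids $E_0$ and is not $S$-blocked. In particular, $Z$ is not a witness for $Y$. So some run $R\supseteq Z$ supports $H$ on $S$ and is right at every member of $Y$. For $i\in Y$ we have $H'_i\subseteq L_i=G_{R,i}$. Thus $R$ supports $H'$ on $X$. ∎

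The use of a maximal disjoint family comes from the proof of the sunflower lemma [ER60].

**Theorem 12.** *There is a total recursive map that turns grammars for the sets $G_{R,i}$ into grammars $h_1,\ldots,h_N$ such that, whenever (1) holds, $W_{h_i}=L_i$ for all but at most $\kappa+3d$ positions $i$.*

**Proof.** Let $G^s_{R,i}$ be the part of $G_{R,i}$ enumerated in $s$ steps, and let $H^0$ be the tuple of empty sets. At stage $s$, search for a safe tuple $H^{s+1}$ and a set $E^s\subseteq V$ with $|E^s|\le\kappa$ such that

(i) $H^s_i\subseteq H^{s+1}_i$ for all $i$;

(ii) each run $R$ has at most $d$ positions $i\in R-E^s$ with $G^s_{R,i}\not\subseteq H^{s+1}_i$.

These conditions are r.e. Let $h_i$ be a grammar for the union of all sets $H^s_i$ that get defined. It can be computed from the given grammars whether or not the searches succeed.

Assume (1). To see that stage $s$ terminates, apply Lemma 11 to $H^s$, taking for $F_i$ the union of the sets $G^s_{R,i}$ over the runs that are right at $i$. The resulting tuple and set satisfy (i) and (ii).

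By Lemma 10 and (i), at most $d$ positions have $W_{h_i}\not\subseteq L_i$.

Suppose there are $\kappa+2d+1$ positions $i$ having a word $x_i\in L_i-W_{h_i}$. Choose $s$ so large that $x_i\in G^s_{R,i}$ for each such $i$ and each run $R$ that is right at $i$. At least $2d+1$ of these positions lie outside $E^s$. Since $2d+1\le n$, some run $R$ contains $2d+1$ of them. By (1), $R$ is right at $d+1$ or more of these, and at each of those $G^s_{R,i}\not\subseteq H^{s+1}_i$. This contradicts (ii).

So at most $\kappa+2d$ positions have $L_i\not\subseteq W_{h_i}$, and the theorem follows. ∎

**Theorem 13.** *Suppose $\mathbf I\in\{\mathbf{TxtFin},\mathbf{TxtEx}\}$ and $n\ge(d+1)^{d+2}$. If a class $\mathcal L$ is $(n-d,n)$-$\mathbf I$-learnable, then*
$$\mathrm{err}^{\mathbf I}_{\mathcal L}(N)<(d+1)^{2d+2}+3d\qquad\text{for all }N\ge n.$$

**Proof.** Given $N$ texts for distinct members of $\mathcal L$, simulate the learner on every choice of $n$ of them. For **TxtFin**, wait until all simulations have answered, and apply Theorem 12 to their answers.

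For **TxtEx**, apply the map of Theorem 12 to the current conjectures at each step, reading $?$ as a fixed grammar for $\emptyset$. The finitely many simulations converge, so the output converges too.

In both cases the final conjectures of the simulations satisfy (1). ∎

**Corollary 14.** *Suppose $\mathbf I\in\{\mathbf{TxtFin},\mathbf{TxtEx}\}$ and $\mathcal L$ is any class. Either $\mathrm{err}^{\mathbf I}_{\mathcal L}$ is bounded, or*
$$\mathrm{err}^{\mathbf I}_{\mathcal L}(n)>\frac{\log n}{\log\log n}-2\qquad\text{for all }n\ge4.$$

**Proof.** Suppose the inequality fails for some $n\ge4$, and let $d=\mathrm{err}^{\mathbf I}_{\mathcal L}(n)$. Then $d+1\le\log n$, so $d<n$ and
$$(d+1)^{d+2}\le(\log n)^{\log n/\log\log n}=n.$$
Theorem 13 applies. ∎

**Remark 15.** The gap is much wider for a learner whose hypothesis space has decidable equivalence, as an automatic one does. Suppose $2d<n$. One can then find an assignment of hypotheses to the $N$ positions that disagrees with each run at no more than $d$ places. This assignment makes at most $2d$ errors. Otherwise, a run containing $2d+1$ of its errors would, at one of them, both agree with it and be right. Thus general grammars are essential for Theorem 18 below.

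## 6. Classes Violating the Difference Law

Let $\Sigma=\{0,1,2\}$. For $w\in\{0,1\}^*$ and $1\le b\le\infty$, put
$$U(w,b)=\{w2^y:0\le y<b\}.$$
Let $\mathcal U$ consist of these regular languages and $\Sigma^*$. It is an automatic family: use the index $w2^b$ for finite $b$, the index $w3$ for $b=\infty$, and the index $4$ for $\Sigma^*$.

We first reduce the construction of subclasses of $\mathcal U$ to a finite problem with one bit per language.

**Definition 16.** A *trap* on a finite nonempty set $V$ assigns to each index of an r.e. set $B\subseteq V$

- a set $A\subseteq V$, computable from that index with oracle $K$;
- for each nonempty $R\subseteq V$, an r.e. set $G_R\subseteq R$, an index for which is computable from $R$ and that index.

The trap has *damage* $c$ if always $|A\triangle B|\ge c$. It has *cost* $f$ if always $|(A\cap R)\triangle G_R|\le f(|R|)$.

Intuitively, $B$ is the guess of an opposing learner, $A$ is the truth, and $G_R$ is our own guess when we are given the positions in $R$.

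The next proof uses two standard ideas. Several grammars catch up with one another after each mind change of the opponent, as in [Cas99]. Later parts of the class encode all earlier parts, as in a retraceable set [DM58].

**Lemma 17.** *Suppose $f$ is nondecreasing. Suppose that from $j$ one can compute a set $V_j$ and programs for a trap on $V_j$ with cost $f$ and damage $c_j$.*

*(a) There is an infinite $\mathcal L\subseteq\mathcal U$ such that $\mathrm{err}^{\mathbf{TxtFin}}_{\mathcal L}(n)\le f(n)$ for all $n$, and $\mathrm{err}^{\mathbf{TxtEx}}_{\mathcal L}(|V_j|)\ge c_j$ for all $j$.*

*(b) There is an r.e. class $\mathcal L'\subseteq\mathcal U$ such that $\mathrm{err}^{\mathbf{TxtFin}}_{\mathcal L'}(n)\le f(n)+2$ for all $n$, and $\mathrm{err}^{\mathbf{TxtFin}}_{\mathcal L'}(|V_j|)\ge c_j$ for all $j$.*

**Proof.** Let $\mathbf M_0,\mathbf M_1,\ldots$ enumerate all partial recursive candidates for learners. Block $r=\langle i,j\rangle$ of the class will defeat $\mathbf M_i$ using trap $j$.

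An *outcome* for this block is a map $V_j\to\{1,2,\ldots,\infty\}$. A *history* of length $r$ is a sequence of outcomes for blocks $0,\ldots,r-1$. For such a history $p$ and $v\in V_j$, let $w(p,v)\in\{0,1\}^*$ be an effectively decodable code of $(p,v)$.

(a) Fix a history $p$ of length $\langle i,j\rangle$, and write $w_v=w(p,v)$. We define an outcome $o_p$ and enumerate sets $C_{p,R,v}$, for $v\in R\subseteq V_j$, uniformly in $p$, $R$ and $v$.

Each stage starts with a number $b$ and a tuple $\bar\sigma=(\sigma_v)_{v\in V_j}$ such that $\mathrm{content}(\sigma_v)=U(w_v,b)$. Initially $b=1$. The stage proceeds as follows.

1. Enumerate $U(w_v,b)$ into every $C_{p,R,v}$.
2. Let $B$ be the r.e. set of those $v$ for which $\mathbf M_i(\bar\sigma)$ is defined and its entry at $v$ is a grammar enumerating $w_v2^b$. Run trap $j$ on $B$. Whenever $v$ appears in $G_R$, enumerate $w_v2^b$ into $C_{p,R,v}$.
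3. In parallel with step 2, search for an extension $\bar\tau$ of $\bar\sigma$, with $\mathrm{content}(\tau_v)\subseteq U(w_v,\infty)$ for all $v$, such that $\mathbf M_i(\bar\tau)$ and $\mathbf M_i(\bar\sigma)$ are defined and different.
4. If one is found, stop step 2. Choose a sufficiently large $b'>b$ and extend $\bar\tau$ to a tuple with contents $U(w_v,b')$. Start the next stage with $b'$ and this tuple.

If there are infinitely many stages, let $o_p(v)=\infty$ for all $v$. Otherwise take $b$ and $A$ from the last stage, and let $o_p(v)=b+1$ for $v\in A$ and $o_p(v)=b$ for $v\notin A$. Write $L_{p,v}=U(w_v,o_p(v))$. These languages are pairwise distinct.

In the first case, every $C_{p,R,v}$ equals $L_{p,v}$. The stages build texts for these languages on which $\mathbf M_i$ does not converge.

In the second case, $C_{p,R,v}\ne L_{p,v}$ only for $v\in(A\cap R)\triangle G_R$, and hence for at most $f(|R|)$ members of $R$. If $\mathbf M_i$ is a learner for $|V_j|$ texts, then it converges to $\mathbf M_i(\bar\sigma)$ on all texts for the $L_{p,v}$ that extend the last $\bar\sigma$. It is wrong at every $v\in A\triangle B$, and so makes at least $c_j$ errors.

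Define the *true histories* by letting $p_0$ be empty and $p_{r+1}$ be $p_r$ followed by $o_{p_r}$. Let $\mathcal L$ consist of all languages $L_{p_r,v}$. The two cases above give the lower bound.

For the upper bound, the learner waits for one word from each text and decodes a pair $(p',v)$ from it. Let $p$ be the longest history found. If $p'$ is shorter than $p$, then $p$ records $o_{p'}$, and the learner outputs a correct grammar for that text. Let $R$ be the set of $v$ for which $(p,v)$ was found. On these texts it outputs grammars for $C_{p,R,v}$. It makes at most $f(|R|)\le f(n)$ errors.

(b) Change the definition of a block as follows. Enumerate $w_v$ into every $C_{p,R,v}$. Run $\mathbf M_i$ on the constant texts $w_v,w_v,\ldots$ until it first outputs something other than $(?,\ldots,?)$.

If this never happens, let $o_p(v)=1$ for all $v$. Otherwise carry out step 2 once, with $b=1$ and this output, and let $o_p(v)=2$ for $v\in A$ and $o_p(v)=1$ for $v\notin A$. On suitable texts for the block, a finite learner $\mathbf M_i$ either never answers or makes at least $c_j$ errors. The bound $f(|R|)$ for the sets $C_{p,R,v}$ holds as before.

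Let $\mathcal L'$ consist of the resulting languages $L_{p_r,v}$ and $\Sigma^*$. The outcomes are now $K$-recursive, so the languages $L_{p_r,v}$ form a $K$-recursive sequence of explicitly given finite sets $D_k$. Let $D_{k,s}$ be a recursive approximation to this sequence. For each $(k,s)$, enumerate $D_{k,s}$, and enumerate all of $\Sigma^*$ if $D_{k,t}\ne D_{k,s}$ for some $t>s$. Together with $\Sigma^*$, these sets form exactly $\mathcal L'$. Thus $\mathcal L'$ is an r.e. class.

For the upper bound we may assume $n\ge3$. The learner decodes the first word of each text, where possible. It takes a longest history $p$ that is a prefix, not necessarily proper, of the histories decoded from at least two texts.

At most one text is for $\Sigma^*$, so $p$ exists and is a true history. Apart from that text, at most one has a history longer than $p$, since two such histories would share a longer prefix. The learner treats texts whose histories are prefixes of $p$ as in (a), and answers arbitrarily elsewhere. It makes at most $f(n)+2$ errors. ∎

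We now show that Corollary 14 is optimal. The trap is a walk down a tree. Its cost is controlled by distinguishing heavy and light children, as in [ST83].

**Theorem 18.** *(a) There is a class $\mathcal L\subseteq\mathcal U$ such that, for both $\mathbf I=\mathbf{TxtFin}$ and $\mathbf I=\mathbf{TxtEx}$,*
$$\mathrm{err}^{\mathbf I}_{\mathcal L}(n)=(1+o(1))\frac{\log n}{\log\log n}.$$
*(b) There is an r.e. class $\mathcal L'\subseteq\mathcal U$ for which the same holds with $\mathbf I=\mathbf{TxtFin}$.*

**Proof.** Let
$$f(n)=\min_{\theta\ge1}\bigl(\theta+\lfloor\log_{\theta+1}n\rfloor\bigr),$$
where $\theta$ ranges over integers. This function is recursive and nondecreasing. Taking $\theta=\lceil\log n/(\log\log n)^2\rceil$ shows that $f(n)\le(1+o(1))\log n/\log\log n$.

It suffices to give, uniformly in $c\ge1$, a trap with cost $f$ and damage $c$. Lemma 17 then gives the upper bounds and shows that the relevant error functions are unbounded. Corollary 14 gives the lower bounds.

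Let $V$ be the set of non-root nodes of the complete $c$-ary tree of depth $c$. Given an enumeration of $B\subseteq V$, walk down from the root. At an inner node, wait until some child appears in $B$, and then move to that child. Let $u$ be the last node reached, and put
$$A=\{v\in V:\text{ the parent of }v\text{ is visited and }v\text{ is not}\}.$$
The oracle $K$ computes $u$, and hence $A$.

*Damage.* If $u$ is a leaf, then the $c$ visited non-root nodes lie in $B-A$. Otherwise the $c$ children of $u$ lie in $A-B$.

*Cost.* Given $R$, choose $\theta$ attaining $f(|R|)$. Let $\omega(v)$ be the number of members of $R$ in the subtree rooted at $v$. Among the children of each node, call the $\theta$ with the largest values of $\omega$ *heavy*, breaking ties in a fixed way. If there are fewer than $\theta$ children, all are heavy. Call the other children *light*.

Enumerate $v\in R$ into $G_R$ when either

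- $v$ is light and the walk reaches its parent, or
- the walk moves to a sibling of $v$.

If the parent of $v$ is never visited, then $v$ belongs to neither $A$ nor $G_R$. If a sibling of $v$ is visited, then $v$ belongs to both. In the remaining cases, $v$ is visited or is a child of $u$. Hence $(A\cap R)\triangle G_R$ consists of the visited light nodes in $R$ and the heavy children of $u$ in $R$.

There are at most $\theta$ nodes of the second kind. For the first kind, note that $\omega$ equals $|R|$ at the root and never increases along the walk. Each step to a light child divides it by at least $\theta+1$. It is at least $1$ at every member of $R$. So at most $\lfloor\log_{\theta+1}|R|\rfloor$ visited light nodes lie in $R$. The total is at most $f(|R|)$. ∎

For large $d$, take $\theta=\lceil d/\log d\rceil$ and $n=(\theta+1)^{d-\theta}=d^{(1-o(1))d}$. Then $f(n)\le d$. Hence the threshold $(d+1)^{d+2}$ in Theorem 13 cannot be lowered to $d^{(1-\varepsilon)d}$ for any $\varepsilon>0$.

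Theorem 13 allows the number of errors to rise above $d$. Our last result shows that, for $d\ge1$, some rise is unavoidable however large $n$ is.

**Theorem 19.** *Suppose $0<m<n$. There is an infinite class $\mathcal L\subseteq\mathcal U$ that is $(m,n)$-**TxtFin**-learnable but not $(m+1,n+1)$-**TxtEx**-learnable.*

**Proof.** Let $d=n-m$. Put $f(k)=d$ for $k\le n$ and $f(k)=k$ for $k>n$. By Lemma 17(a), it suffices to give one trap on $n+1$ points with cost $f$ and damage $d+1$.

Let $V=P\cup Q$, where $P=\{0,\ldots,m+1\}$ and $Q$ consists of $d-1$ further points. Put $\ell(0)=1$, $\ell(m+1)=m$, and $\ell(v)=v$ for $1\le v\le m$. For $0\le s\le m$, let
$$A_s=\{v\in P: s\ge\ell(v)-1\text{ and }s\ne\ell(v)\}.$$

While $B$ is enumerated, maintain a *level*, initially $0$. At each step, if the level is $s<m$ and the current part of $B\cap P$ differs from $A_s$ in at most one point, raise the level to $s+1$. Let $s^*$ be the final level, and put $A=A_{s^*}\cup(Q-B)$. This set is computable with oracle $K$.

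*Damage.* The sets $A$ and $B$ differ on all of $Q$, so we need two differences on $P$. If $s^*<m$, they exist because the level is never raised again.

Suppose $s^*=m$ and there is at most one difference on $P$. Then there are sets $B_0\subseteq\cdots\subseteq B_m\subseteq P$ with $|B_s\triangle A_s|\le1$ for all $s$. Each $v\in P$ lies in $A_{\ell(v)-1}-A_{\ell(v)}$. Since the $B_s$ increase, $v$ lies in $B_s\triangle A_s$ for $s=\ell(v)-1$ or for $s=\ell(v)$. This places $m+2$ points in $m+1$ sets of size at most one, a contradiction.

*Cost.* If we enumerate $v\in P$ once the level reaches $\ell(v)-1$, we are wrong about $v$ only when $s^*=\ell(v)$. If we enumerate it only once the level exceeds $\ell(v)$, we are wrong only when $s^*=\ell(v)-1$. So we may assign to $v$ either of these two levels as the only one at which $G_R$ is wrong about $v$. We put no point of $Q$ into $G_R$.

Suppose $R$ misses some $z\in P$. Assign level $v$ to each $v<z$, and level $v-1$ to each $v>z$. These choices are permitted and pairwise distinct. So there is at most one error on $P$, and there are at most $d$ errors in all.

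Suppose instead that $P\subseteq R$. Assign level $\min(v,m)$ to $v$, which gives at most two errors on $P$. If $|R|\le n$, then $R$ misses a point of $Q$, and there are at most $2+(d-2)=d$ errors. For $R=V$ the bound $f(|R|)$ is trivial. ∎

## 7. Conclusion

The difference law of Jain and Kinber does not depend on finite automata. It holds for finite learning of infinite indexed families and for learning r.e. classes in the limit. For arbitrary classes it fails whenever $0<m<n$, but a gap remains. The number of errors is bounded or at least $(1-o(1))\log n/\log\log n$, and this rate is attained.

Two questions remain open. The first is the best bound on the number of errors in Theorem 13. For $d\ge1$, our results place it between $d+1$ and $(d+1)^{2d+2}+3d-1$. The second is which growth rates between $\log n/\log\log n$ and $n$ occur.
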